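\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{Optical beam shaping and the Gerchberg--Saxton algorithm: the short wavelength limit of the iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Beam shaping; Gerchberg--Saxton algorithm; Stationary phase; Over-relaxation; Semiclassical measures
\end{keyword}

\begin{abstract}
Phase masks for beam shaping are often designed by refining a stationary phase guess with the Gerchberg--Saxton algorithm. We determine what this refinement does when the space--bandwidth parameter $\beta$ is large. For smooth bump profiles the guess has an error of exact order $\beta^{-2}$. We prove that on a time scale of $\beta^2$ iterations the error follows an explicit fourth order diffusion equation, and that the approximation is uniform over all iterations. The algorithm therefore appears to stagnate for $o(\beta^2)$ steps, although it eventually removes all but a vanishing fraction of the error. Over-relaxing the phase updates gives a damped Euler--Bernoulli equation instead and lowers the iteration count to order $\beta$. No schedule of relaxation parameters in $[0,2]$ achieves a smaller order.
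\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Physical setting and motivation}
Gemmer, Venkataramani, Durfee and Moloney \cite{GVDM} studied how to choose a radial phase so that a ring beam of wavenumber $k$, radius $r_0$ and width $W_0$ produces a prescribed intensity on an axial segment of length $W_T$ at distance $z_d$. They found that the attainable accuracy is governed by
\[
\beta=\frac{2kr_0W_0W_T}{4z_d^2-W_T^2}.
\]
Their design has two stages. A guess is constructed by the method of stationary phase, as in \cite{RD}, and is then passed to the Gerchberg--Saxton algorithm \cite{GS}. A similar procedure, with the guess supplied by optimal transport, is now used for spatial light modulators \cite{Swan,Torchylo}.

In the computations of \cite{GVDM} the second stage gains little at the largest values of $\beta$. The authors also point out that stagnation is hard to interpret, because the minimal error is positive and unknown. This suggests a question. At short wavelengths, does the iteration stall because the guess is essentially optimal, because it is trapped, or because it is slow? We show that it is slow, find the equation that it follows, and show how to speed it up.

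\subsection{Mathematical formulation}
In the Fresnel approximation the axial field is, up to a known factor, a Fourier transform from $r^2$ to $k/(2z)$ \cite{GVDM}. In these variables the lengths of the input and target supports have product $2\beta$. We map both supports affinely onto $[0,1]$, with coordinates $x$ and $y$ increasing with $r$ and $z$, and absorb linear phases. The transform becomes the unitary operator
\[
\F u(y)=\frac1{\sqrt{2\pi h}}\int_\R e^{-ixy/h}u(x)\,dx,\qquad h=\frac1{2\beta}.
\]
The problem is to minimize $I=\||\F u|-G\|$ subject to $|u|=g$, where $g$ and $G$ are the input and target amplitudes. Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\R)$, and the inner product is linear in its first entry. Letting $k\to\infty$ in a fixed geometry sends $h\to0$ with $g$ and $G$ fixed.

We assume throughout that $g$ and $G$ are \emph{bumps}: they belong to $C^\infty(\R)$, have unit $L^2$ norm, are positive on $(0,1)$ and zero elsewhere, and are monotone near each endpoint. The \emph{ray map} $y=T(x)$, with inverse $S$, is defined by
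\begin{equation}\label{mass}
m=\int_0^xg^2=\int_0^yG^2 .
\end{equation}
We extend $T$ and $S$ continuously by constants. The stationary phase guess of \cite{GVDM} is
\[
u_0=g\,e^{i\varphi/h},\qquad \varphi(x)=\int_0^xT .
\]

Set $v_0=G\,\F u_0/|\F u_0|$, and write $U_n=\F^{-1}v_n$ and $V_n=\F u_n$. For $\omega\in[0,2]$ consider the iteration
\begin{equation}\label{iter}
\begin{aligned}
\alpha_n&=\Arg(U_n/u_n), & u_{n+1}&=u_ne^{i\omega\alpha_n},\\
\alpha_n^*&=\Arg(V_{n+1}/v_n), & v_{n+1}&=v_ne^{i\omega\alpha_n^*},
\end{aligned}
\end{equation}
where $\Arg$ takes values in $(-\pi,\pi]$. The angles are defined almost everywhere in $(0,1)$, since $U_n$ and $V_n$ are nonzero entire functions. The case $\omega=1$ is the Gerchberg--Saxton algorithm, and $\omega>1$ is over-relaxation. We write $I_n=\||V_n|-G\|$.

\subsection{Connection with alternating projections and the Sinkhorn algorithm}
Fienup \cite{Fienup} showed that the Gerchberg--Saxton algorithm does not increase the error and related it to steepest descent; see also \cite{SD}. Noll and Rondepierre \cite{NR} and Noll \cite{Noll} proved convergence theorems in finite dimensions, the latter including problems with no exact solution. Those theorems rest on \L ojasiewicz inequalities and do not give the dependence on the wavelength.

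The closest scaling limit known to us is due to Berman \cite{Berman}. He showed that the Sinkhorn algorithm, which alternates in the same way but with a positive kernel, converges to a second order parabolic Monge--Amp\`ere equation. Positivity supplies a comparison principle there, and the oscillatory kernel of $\F$ supplies none.

The quadratic gain from over-relaxation goes back to Young \cite{Young}, and its interpretation through a damped wave equation to Garabedian \cite{Garabedian}. It has been established for projections onto subspaces \cite{FG} and locally for the Sinkhorn algorithm \cite{TCDP,LRSU}. To our knowledge, neither a continuum limit nor an iteration count in terms of $\beta$ has been obtained for \eqref{iter}.

\subsection{Outline of the paper and main results}
Through \eqref{mass} we regard a function on $(0,1)$ interchangeably as a function of $x$, $y$ or $m$. Let $H$ be the real space $L^2((0,1),dm)$, with inner product $(\cdot,\cdot)$, let $\D$ be the real functions in $C_c^\infty(0,1)$, and put
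\begin{equation}\label{A}
A=-\partial_m\,g^2G^2\,\partial_m=-g^{-2}\partial_x\,g^2\,\partial_y .
\end{equation}

In section 2 we show that $|\F u_0|\approx G(1+h^2w_0)$ for an explicit function $w_0\ne0$ of mean zero.

Section 3 contains the main analytic step. Formally, adding a phase $hq$ changes $w_0$ to $w_0+\frac12Aq$. There are two obstacles to using this linearization. The projections are not uniformly Lipschitz near the edges of the supports. Also, a rapidly oscillating $q$ creates sidebands of intensity $h^2$, which is as large as the error under study. We prove that such sidebands cannot be compatible with both amplitude constraints.

In section 4 we prove that $|V_n|=G\,(1+h^2w(t))+o(h^2)$ in $L^2$, uniformly in $n$, where $w(0)=w_0$ and
\begin{align*}
\partial_tw+\tfrac14A^2w&=0, & t&=nh^2, &&\text{if }\omega=1,\\
\partial_t^2w+2\gamma\,\partial_tw+A^2w&=0, & t&=nh, &&\text{if }\omega=2-\gamma h .
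\end{align*}

In section 5 we count the iterations needed to reduce the error by a given factor. The count is asymptotic to an explicit multiple of $\beta^2$ in the first case. It is of order $\beta$ in the second, and this order is optimal among relaxation schedules. Section 6 discusses the scope of the results.

\section{The error of the stationary phase guess}
Constants may depend on $g$, $G$ and on fixed test functions, but not on $h$. A remainder written $O_2(\cdot)$ or $o_2(\cdot)$ is measured in $L^2(\R)$. Primes on $g$ and $T$ denote derivatives in $x$, and primes on $G$ denote derivatives in $y$. We fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

\subsection{Behavior near the edges}
Let $m_*=\min(m,1-m)$. Call $f\in C^\infty(0,1)$ \emph{tame} if $\partial_x^jf=O(m_*^{-\epsilon})$ for all $j\ge0$ and $\epsilon>0$.

\begin{lemma}\label{tame}
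For every $\epsilon>0$, both $g^2$ and $G^2$ lie between $cm_*$ and $C_\epsilon m_*^{1-\epsilon}$. The functions $g^{(j)}/g$, $G^{(j)}/G$, $T'$ and $1/T'$ are tame. In particular $|g'|\le Cg^{1/2}$ and $|G'|\le CG^{1/2}$.
\end{lemma}
\begin{proof}
It suffices to work near $0$, where monotonicity gives $m\le xg^2$. The Landau--Kolmogorov inequality on the half-line $(-\infty,x]$ reads
\[
\sup|f^{(j)}|\le C_N(\sup|f|)^{1-j/N}(\sup|f^{(N)}|)^{j/N}.
\]
Taking $f=m$ and $f=g$ with $N$ large gives $g^2\le Cm^{1-\epsilon}$ and $|g^{(j)}|\le Cg^{1-\epsilon}$. The same holds for $G$. Since $T'=g^2/G^2$, all the listed functions are $O(m_*^{-\epsilon})$. The algebra they generate is closed under $\partial_x=T'\partial_y$, because $T''=2T'(g'/g-T'G'/G)$.
\end{proof}

\begin{lemma}\label{spec}
The operator $A$ is essentially self-adjoint on $\D$. Its closure has an orthonormal basis of eigenfunctions with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$, and its kernel consists of the constants.
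\end{lemma}
\begin{proof}
Put $p=g^2G^2\le Cm_*^{7/4}$. The equation $Af=0$ has the solutions $1$ and $\int_{1/2}^m dm/p$. The second is not square integrable at either endpoint. Weyl's limit point criterion \cite[Chapter 9]{Teschl} gives essential self-adjointness, and the kernel is as stated.

Near $0$ we have $p/m^2\ge1/(xy)\to\infty$. Hardy's inequality $\int f^2dm\le4\int m^2(\partial_mf)^2dm$ then shows that $\|f\|_H^2\le\epsilon(Af,f)$ for $f\in\D$ supported sufficiently near $0$. The same is true near $1$. Together with Rellich's theorem on interior intervals, this shows that the form domain embeds compactly in $H$.
\end{proof}

\subsection{Expansion of the axial field}
Let $\psi(y)=\int_0^yS$ and $\tilde v=Ge^{i\pi/4-i\psi/h}$. For $W\in\D$ define the self-adjoint operators
\[
W(hD)=\F^{-1}W\F,\qquad B_W=W(hD)-W .
\]
Between $\F^{-1}$ and $\F$ the multiplier $W$ is read as a function of $y$. In the last term it is read as a function of $x$. Thus $B_W$ measures how far a field is from following the ray map.

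\begin{lemma}\label{SP}
There are real tame functions $b_1,b_2$ such that
\[
\F u_0=\tilde v\,(1+ihb_1+h^2b_2)+R,\qquad \|(1+|y|)R\|+\|R\|_\infty=O(h^{5/2}).
\]
If $W,\zeta\in\D$ and $\zeta=1$ near the support of $W$, then $W(hD)[(1-\zeta)u_0]=O_2(h^3)$.
\end{lemma}
This is the method of stationary phase with control at the edges. The proof is in \ref{app}.

\begin{theorem}[Error of the guess]\label{guess}
Define
\begin{equation}\label{w0}
w_0=\frac{\partial_y^2\Pi}{2G^2},\qquad \Pi=\frac1{24}\partial_y(G^2T'')-\frac14G^2(\log g)''.
\end{equation}
Then $w_0\in H$, $(w_0,1)=0$, $w_0\neq0$, and
\begin{equation}\label{err0}
|\F u_0|=G(1+h^2w_0)+O_2(h^{5/2}).
\end{equation}
In particular $h^{-2}I_0\to\|w_0\|_H>0$. Moreover, for $W\in\D$,
\begin{equation}\label{comm}
B_Wu_0=\tfrac{ih}2(AW)u_0+O_2(h^2).
\end{equation}
\end{theorem}
\begin{proof}
For all complex $z$ we have $|1+z|=1+\re z+\frac12(\im z)^2+O(|z|^3)$. Lemma \ref{SP} therefore gives \eqref{err0} with the tame function $b_2+b_1^2/2$ in place of $w_0$. We identify this function by testing against $W\in\D$.

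Write $W(y)=\int\hat W(s)e^{isy}ds$, so that $W(hD)f(x)=\int\hat W(s)f(x+hs)\,ds$. By Lemma \ref{SP} we may replace $u_0$ by $\zeta u_0$. Since $\hat W$ is a Schwartz function, we may then Taylor expand in $h$ under the integral. Each resulting term contains $W$ or one of its derivatives, so $\zeta$ drops out. Now
\[
u_0(x+\tfrac{hs}2)\overline{u_0(x-\tfrac{hs}2)}
=g^2e^{isT}\Big(1+\frac{h^2s^2}4(\log g)''+\frac{ih^2s^3}{24}T''+\cdots\Big).
\]
Integrating against $\hat W(s)\,ds\,dx$ gives
\[
\int W(|\F u_0|^2-G^2)\,dy=-h^2\int\Big(\frac{(\log g)''}4\,\partial_y^2W+\frac{T''}{24}\,\partial_y^3W\Big)dm+O(h^3).
\]
Integration by parts shows that $b_2+b_1^2/2$ is the function \eqref{w0}. By Lemma \ref{tame}, $G^2T''$, $\Pi$ and $\partial_y\Pi$ vanish at the endpoints. Hence $(w_0,1)=0$ and
\[
(w_0,y^2)=\int\Pi\,dy=\frac12\int (g')^2dx>0 .
\]
Finally, $u_0(x+hs)=u_0(x)e^{isT}(1+hs\,g'/g+\frac{ih}2s^2T'+\cdots)$ gives
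\[
B_Wu_0=-ih\Big(\frac{g'}g\,\partial_yW+\frac{T'}2\,\partial_y^2W\Big)u_0+O_2(h^2),
\]
which is \eqref{comm}.
\end{proof}

\section{Rigidity of nearly exact pairs}
A \emph{pair} consists of functions $u,v$ with $|u|=g$ and $|v|=G$. We write $U=\F^{-1}v$ and $V=\F u$, and call $\|U-u\|=\|V-v\|$ the \emph{gap}. For small $h$ the sets
\[
X_h=\{g\ge h^{5/4}\},\qquad Y_h=\{G\ge h^{5/4}\}
\]
are intervals. In this section $K$ is a fixed constant, and all limits as $h\to0$ are uniform over the pairs that satisfy the stated bounds.

\subsection{Consequences of band limitation}
\begin{lemma}\label{point}
If the gap is at most $Kh^2$, then uniformly on $X_h$,
\[
|U|/g\to1,\qquad \operatorname{dist}\big(-ihU'/U,\,[0,1]\big)\to0 .
\]
If also $\|u-u_0\|=O(h)$, then $-ihU'/U\to T$ locally uniformly in $(0,1)$. The same statements hold with $(U,u,u_0,g,T,X_h)$ replaced by $(\overline V,\overline v,\overline{\tilde v},G,S,Y_h)$.
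\end{lemma}
\begin{proof}
Take any sequence $h\to0$, with pairs and points $x_h\in X_h$, and put
\[
f_h(s)=\frac{U(x_h+hs)}{g(x_h)},\qquad \ell_h(s)=\frac{g(x_h+hs)}{g(x_h)}.
\]
Then $\||f_h|-\ell_h\|\le Kh^{1/4}$. Since $\sqrt g$ is Lipschitz, $|\sqrt{\ell_h(s)}-1|\le Ch^{3/8}|s|$. Hence $(1+s^2)^{-2}f_h$ is bounded in $L^2$.

The spectrum of $f_h$ lies in $[0,1]$, so $f_h$ is reproduced by convolution with a fixed Schwartz function. Thus $f_h$ and its derivatives obey polynomial bounds independent of $h$. A subsequence converges in $C^1_{\rm loc}$ to a function $f$ with $|f|=1$ and spectrum in $[0,1]$. By the Paley--Wiener--Schwartz theorem, $f$ is entire of exponential type. It has no zeros, because $f(z)\overline{f(\bar z)}=1$. Therefore $f(s)=ce^{i\xi s}$ with $|c|=1$ and $\xi\in[0,1]$. Evaluating at $s=0$ proves the first claim.

Suppose also that $\|u-u_0\|=O(h)$ and $x_h\to x\in(0,1)$. Then $f_h(s)=u_0(x_h+hs)/g(x_h)+O_2(h^{1/2})$, which forces $\xi=T(x)$. The statements for $V$ follow in the same way from $\overline V=\F^{-1}\overline u$.
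\end{proof}

\subsection{Absence of sidebands}
Call a pair \emph{admissible} if its gap is at most $Kh^2$ and there are continuous determinations $\Theta$ of $\arg(U/u_0)$ on $X_h$ and $\Theta^*$ of $\arg(V/\tilde v)$ on $Y_h$ with
\[
\|g\Theta\|_{L^2(X_h)}+\|G\Theta^*\|_{L^2(Y_h)}\le Kh .
\]
By Lemma \ref{point}, $\Theta$ and $\Theta^*$ are smooth. Put $g_h=g\chi(g/h^{5/4})$ and $G_h=G\chi(G/h^{5/4})$. Since $|u-gU/|U||\le2|u-U|$, and similarly for $v$, an admissible pair satisfies
\begin{equation}\label{rep}
\begin{aligned}
u-u_0&=e^{i\varphi/h}g_h(e^{i\Theta}-1)+O_2(h^{5/4}),\\
v-\tilde v&=e^{i\pi/4-i\psi/h}G_h(e^{i\Theta^*}-1)+O_2(h^{5/4}).
\end{aligned}
\end{equation}
In particular, both differences are $O_2(h)$.

\begin{theorem}[No sidebands]\label{rigid}
For admissible pairs and each $W\in\D$,
\[
\|B_W(u-u_0)\|=o(h).
\]
\end{theorem}
The idea is that a phase modulation produces sidebands in symmetric pairs. The two amplitude constraints impose two different reflection symmetries about the graph of $T$, and no finite measure off the graph has both.

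\begin{proof}
Take any sequence of admissible pairs with $h\to0$. Put $d=(u-u_0)/h$, which is bounded in $L^2$, and write $e^{-i\varphi/h}d=f=f_1+if_2$ with $f_1,f_2$ real.

\emph{Step 1: $f_1$ does not oscillate on the scale $h$.}
Let $\kappa=h\Theta'=\re(-ihU'/U)-T$. By Lemma \ref{point}, $\kappa$ is bounded on $X_h$ and tends to zero locally uniformly in $(0,1)$. Its limit values are nonnegative along sequences $x_h\to0$ and nonpositive along sequences $x_h\to1$. Hence
\[
\kappa^2\le C|\kappa|\le C(1-2x)\kappa+o(1)\quad\text{uniformly on }X_h .
\]
Let $\Lambda(\theta)=\int_0^\theta\sin^2s\,ds$, so that $|\Lambda(\theta)|\le\theta^2$ and $\kappa\sin^2\Theta=h\,\partial_x\Lambda(\Theta)$. On $X_h$ we have $|g_h'|\le Cg^{1/2}\le Ch^{-5/8}g$. Multiplying the last display by $g_h^2\sin^2\Theta$ and integrating by parts gives
\begin{align*}
\int g_h^2\kappa^2\sin^2\Theta\,dx
&\le-Ch\int\big((1-2x)g_h^2\big)'\Lambda(\Theta)\,dx+o(h^2)\\
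&\le Ch^{3/8}h^2+o(h^2)=o(h^2).
\end{align*}
By \eqref{rep}, $f_1=F+o_2(1)$ with $F=g_h(\cos\Theta-1)/h$. Moreover
\[
hF'=g_h'(\cos\Theta-1)-h^{-1}g_h\kappa\sin\Theta=o_2(1).
\]
Consequently
\begin{equation}\label{slow}
\|f_1(\cdot+hs)-f_1\|\to0\quad\text{for each }s\in\R .
\end{equation}

\emph{Step 2: two symmetries.}
Along a subsequence, $d$ has a semiclassical measure \cite[Section 5.1]{Zworski}. This is a finite nonnegative measure $\mu$ on $\R^2$ such that
\begin{equation}\label{mu}
\langle a(x)b(hD)d,d\rangle\to\int a(x)b(y)\,d\mu
\end{equation}
for $a,b\in C_c^\infty(\R)$. The function $d$ vanishes outside $[0,1]$, and $\F d$ is $O_2(h)$ outside $[0,1]$. Hence $\mu$ is supported in $[0,1]^2$, and \eqref{mu} extends to bounded continuous $a,b$.

Take $b(y)=e^{isy}$ and use the uniform continuity of $T$. For real $a\in C_c(\R)$ we obtain
\[
\int a(x)f(x+hs)\overline{f(x)}\,dx\to\int a(x)e^{is(y-T(x))}d\mu .
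\]
The imaginary part of the left side is
\[
\int f_2(x)\big[a(x-hs)f_1(x-hs)-a(x)f_1(x+hs)\big]dx,
\]
which tends to zero by \eqref{slow}. Thus $\int a(x)\sin(s(y-T(x)))\,d\mu=0$ for all $a$ and $s$. It follows that $\mu$ is invariant under
\[
(x,y)\mapsto(x,\,2T(x)-y).
\]

In the other variable, Lemma \ref{SP} and \eqref{rep} give
\[
f^*:=e^{i\psi/h-i\pi/4}\F d=h^{-1}G_h(e^{i\Theta^*}-1)-iGb_1+o_2(1).
\]
Since $b_1$ is real, Step 1 with $-\Theta^*$ in place of $\Theta$ shows that $\re f^*$ satisfies \eqref{slow}. By \eqref{mu},
\[
\int b(y)f^*(y-hs)\overline{f^*(y)}\,dy\to\int b(y)e^{is(x-S(y))}d\mu .
\]
As before, $\mu$ is therefore invariant under $(x,y)\mapsto(2S(y)-x,\,y)$.

\emph{Step 3: $\mu$ is carried by the graph.}
Because $T$ is strictly increasing, on $[0,1]^2$ we have
\[
\sigma:=\sgn(y-T(x))=\sgn(S(y)-x).
\]
The first symmetry gives $\int T(x)\sigma\,d\mu=0$, and the second gives $\int y\sigma\,d\mu=0$. Subtracting, $\int|y-T(x)|\,d\mu=0$. Expanding the square and using \eqref{mu}, we conclude that
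\[
\|B_Wd\|^2\to\int|W(y)-W(T(x))|^2d\mu=0. \qedhere
\]
\end{proof}

\subsection{The linearized relations}
For a pair define, on $(0,1)$,
\[
\rho=\frac{|V|-G}{h^2G},\qquad \alpha=\Arg(U/u),\qquad\alpha^*=\Arg(V/v).
\]
We will use two elementary inequalities, valid for all $z\neq0$:
\begin{equation}\label{arg}
|\Arg z|\le\pi|z-1|,\qquad|\Arg z-\im z|\le C|z-1|^2 .
\end{equation}
If the gap is $O(h^2)$, then $\rho$, $h^{-2}\alpha$ and $h^{-2}\alpha^*$ are bounded in $H$.

\begin{corollary}\label{lin}
For admissible pairs and each $W\in\D$,
\begin{align}
2(\rho-w_0,W)&=h^{-1}(\im(u/u_0),AW)+o(1),\label{lin1}\\
(\alpha+\alpha^*,W)&=-\tfrac12h^3(\rho,AW)+o(h^3).\label{lin2}
\end{align}
\end{corollary}
\begin{proof}
Theorem \ref{rigid} and \eqref{comm} give $B_Wu=\frac{ih}2(AW)u_0+o_2(h)$. Since $|u|=|u_0|$,
\begin{equation}\label{moment}
\int W(|V|^2-|\F u_0|^2)\,dy=\re\langle B_W(u+u_0),u-u_0\rangle .
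\end{equation}
The left side is $2h^2(\rho-w_0,W)+o(h^2)$ by \eqref{err0}. The right side is $h(\im(u/u_0),AW)+o(h^2)$. This proves \eqref{lin1}.

For \eqref{lin2} we compute $\im\langle B_WU,u\rangle$ in two ways. By \eqref{arg},
\[
\im\langle B_WU,u\rangle=\im\int Wv\overline V\,dy-\im\int WU\overline u\,dx=-(\alpha+\alpha^*,W)+O(h^4).
\]
Since $B_W$ is self-adjoint, the same quantity equals
\[
\im\langle U-u,B_Wu\rangle=\tfrac h2\re\big\langle V-v,\F[(AW)u_0]\big\rangle+o(h^3).
\]
Applying \eqref{comm} to $AW\in\D$ gives $\F[(AW)u_0]=(AW)v+O_2(h)$. Also
\[
2\re((V-v)\overline v)=|V|^2-G^2-|V-v|^2,
\]
which differs from $2h^2G^2\rho$ by $O(h^4)$ in $L^1$. The second expression is therefore $\frac12h^3(\rho,AW)+o(h^3)$.
\end{proof}

\section{Short wavelength limit of the iteration}
We treat two cases, each with its own time step $\tau$:
\[
\text{(GS)}\quad\omega=1,\ \tau=h^2;\qquad\qquad\text{(OR)}\quad\omega=2-\gamma h,\ \tau=h .
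\]
Here $\gamma>0$ is fixed. Write $\theta_n=\omega\sum_{j<n}\alpha_j$, so that $u_n=u_0e^{i\theta_n}$, and put
\[
q_n=h^{-1}\theta_n\mathbf 1_{X_h},\qquad \rho_n=\frac{|V_n|-G}{h^2G},\qquad e_n=\|V_n-v_n\|^2\ge I_n^2 .
\]

\subsection{A priori estimates}
Expanding the squared gap before and after each half step gives
\begin{equation}\label{diss}
e_n-e_{n+1}=\int g|U_n|\,Q_\omega(\alpha_n)\,dx+\int G|V_{n+1}|\,Q_\omega(\alpha^*_n)\,dy,
\end{equation}
where
\[
Q_\omega(\alpha)=2\cos((1-\omega)\alpha)-2\cos\alpha=4\sin\frac{\omega\alpha}2\,\sin\frac{(2-\omega)\alpha}2\ge0 .
\]
Each integral is the decrease in one half step. Hence all the pairs $(u_n,v_n)$ and $(u_{n+1},v_n)$ have gap at most $I_0=O(h^2)$, and
\begin{equation}\label{step}
\|u_{n+1}-u_n\|\le2I_0,\qquad\|v_{n+1}-v_n\|\le2I_0 .
\end{equation}

\begin{lemma}\label{adm}
Fix $t_*<\infty$. In both cases there is a $K$ such that, for small $h$ and $n\tau\le t_*$, the pairs $(u_n,v_n)$ and $(u_{n+1},v_n)$ are admissible and $\|q_n\|_H\le K$. On compact subsets of $(0,1)$ we have $\alpha_n,\alpha_n^*=O(h^{1/2})$, uniformly in $n$.
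\end{lemma}
\begin{proof}
Put $U_{-1}=u_0$. For all $n\ge0$,
\[
\|U_n-U_{n-1}\|\le Ch^2,\qquad\|U_n-U_{n-1}\|_\infty\le Ch^{3/2}.
\]
For $n\ge1$ this follows from \eqref{step}, since $v_n$ is supported in $[0,1]$. For $n=0$ it follows from $\|(1+|y|)(v_0-\F u_0)\|=O(h^2)$, which is a consequence of Lemma \ref{SP} and \eqref{err0}.

By Lemma \ref{point}, $|U_n|\ge g/2$ on $X_h$. There $\delta_n=\Arg(U_n/U_{n-1})$ satisfies
\[
|\delta_n|\le C|U_n-U_{n-1}|/g\le Ch^{1/4},
\]
so it is continuous. Thus $\Theta_n=\sum_{j\le n}\delta_j$ is a continuous argument of $U_n/u_0$.

In case (OR), the triangle inequality bounds $g\Theta_n$ and $g\theta_n$ in $L^2(X_h)$ by $C(n+1)h^2\le Ch$. In case (GS) we have $\delta_n=\alpha_n$ and $\Theta_n=\theta_{n+1}$. Since $Q_1(\alpha)\ge4\alpha^2/\pi^2$, identity \eqref{diss} gives
\[
\|g\theta_{n+1}\|_{L^2(X_h)}^2\le(n+1)\sum_{j\le n}\|g\alpha_j\|_{L^2(X_h)}^2\le C(n+1)I_0^2\le Ch^2 .
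\]
The same argument applies to
\[
\Theta^*_n=\Arg(V_0/\tilde v)+\sum_{j=1}^n\Arg(V_j/V_{j-1}).
\]
Indeed, by Lemma \ref{SP} the first term is uniformly small on $Y_h$ and is $O(h)$ in $L^2(Y_h,dm)$.

Finally, $\alpha_0=\delta_0$ and $\alpha_n\equiv(1-\omega)\alpha_{n-1}+\delta_n$ modulo $2\pi$. On a compact set $|\delta_n|\le Ch^{3/2}$, so
\[
|\alpha_n|\le \frac{Ch^{3/2}}{1-|1-\omega|}\le Ch^{1/2}.
\]
The bound for $\alpha_n^*$ is obtained in the same way.
\end{proof}

Apply Corollary \ref{lin} to both pairs, and use $|\sin\theta-\theta|\le\theta^2$. With $\alpha^*_{-1}=0$ we obtain, for $W\in\D$ and uniformly for $n\tau\le t_*$,
\begin{align}
2(\rho_n-w_0,W)&=(q_n,AW)+o(1),\label{d1}\\
(\alpha_n+(1-\omega)\alpha^*_{n-1},W)&=-\tfrac12h^3(\rho_n,AW)+o(h^3),\label{d2}\\
(\alpha^*_n+(1-\omega)\alpha_n,W)&=-\tfrac12h^3(\rho_{n+1},AW)+o(h^3).\label{d3}
\end{align}
For each interval $J\Subset(0,1)$, identity \eqref{diss} and Lemmas \ref{point} and \ref{adm} also give
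\begin{equation}\label{d4}
e_0-e_n\ge(1-o(1))\,\omega(2-\omega)\sum_{j<n}\int_J\big(\alpha_j^2+(\alpha_j^*)^2\big)\,dm .
\end{equation}
The first three relations will identify the weak limit. The last will upgrade it to a strong limit, by the lower semicontinuity argument familiar from the convergence of gradient flows \cite{SS}.

\subsection{The Gerchberg--Saxton algorithm}
\begin{theorem}[Diffusion limit]\label{mainGS}
Let $g,G$ be bumps, let $\omega=1$, and put $w(t)=e^{-tA^2/4}w_0$. Then
\[
\lim_{h\to0}\ \sup_{n\ge0}\ \big\|h^{-2}(|V_n|-G)-G\,w(nh^2)\big\|=0 .
\]
If $nh^2\to t<\infty$, then $h^{-1}\theta_n\to q(t)=-\frac12\int_0^tAw\,ds$ in $L^2_{\rm loc}(0,1)$.
\end{theorem}
\begin{proof}
Regard all sequences as step functions of $t=n\tau\in[0,t_*]$. By \eqref{d2},
\[
(q_{n+1}-q_n,W)=-\tfrac12h^2(\rho_n,AW)+o(h^2).
\]
The functions $q_n$ and $\rho_n$ are bounded in $H$. By the Arzel\`a--Ascoli theorem, $q_n$ converges along a subsequence, weakly in $H$ and uniformly in $t$. By \eqref{d1}, so does $\rho_n$. The limits $\bar q$ and $\bar w$ satisfy
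\[
2(\bar w-w_0,W)=(\bar q,AW),\qquad(\bar q(t),W)=-\tfrac12\int_0^t(\bar w,AW)\,ds .
\]
By Lemma \ref{spec}, $\D$ is a core for $A$, so we may take $W$ to be an eigenfunction. This gives $\bar w=w$ and $\bar q=q$. Hence the whole family converges.

By \eqref{d2} and \eqref{d3}, both $h^{-3}\alpha_n$ and $h^{-3}\alpha_n^*$ converge to $-\frac12Aw$ as distributions on $(0,t_*)\times(0,1)$. Let $nh^2\to t$. Apply lower semicontinuity in \eqref{d4}, and then let $J$ exhaust $(0,1)$. This gives
\begin{equation}\label{lsc}
\liminf h^{-4}(e_0-e_n)\ge\frac12\int_0^t\|Aw\|_H^2\,ds=\|w_0\|_H^2-\|w(t)\|_H^2 .
\end{equation}
Since $h^{-4}e_0\to\|w_0\|_H^2$, we get $\limsup h^{-4}I_n^2\le\|w(t)\|_H^2$. On the other hand,
\begin{equation}\label{split}
h^{-4}I_n^2=\|\rho_n\|_H^2+h^{-4}\|V_n\|^2_{L^2(\R\setminus[0,1])}
\end{equation}
and $\rho_n\rightharpoonup w(t)$. Therefore $\rho_n\to w(t)$ strongly, and the last term in \eqref{split} tends to zero. This proves the first claim uniformly on bounded time intervals. It extends to all $n$ because $e_n=I_n^2$ is nonincreasing and $\|w(t)\|_H\le e^{-\lambda_1^2t/4}\|w_0\|_H$.

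We now know that $h^{-4}(e_0-e_n)$ converges to the right side of \eqref{lsc}. Hence no norm is lost in the weak convergence of $h^{-3}\alpha_n$, and that convergence is strong in $L^2((0,t)\times J)$ for every $J$. Integrating in time proves the second claim.
\end{proof}

\subsection{The over-relaxed algorithm}
\begin{theorem}[Damped Euler--Bernoulli limit]\label{mainOR}
Let $g,G$ be bumps and let $\omega=2-\gamma h$ with $\gamma>0$. Let $w$ be the solution, defined by eigenfunction expansion, of
\[
\partial_t^2w+2\gamma\,\partial_tw+A^2w=0,\qquad w(0)=w_0,\quad\partial_tw(0)=0 .
\]
Then
\[
\lim_{h\to0}\ \sup_{n\ge0}\ \big\|h^{-2}(|V_n|-G)-G\,w(nh)\big\|=0 .
\]
\end{theorem}
\begin{proof}
The functions $a_n=h^{-2}\alpha_n$ and $a_n^*=h^{-2}\alpha_n^*$ are bounded in $H$. From \eqref{d2}, \eqref{d3} and the definition of $q_n$ we have $(a_0,W)=O(h)$ and
\begin{align*}
(a_n^*-a_n,W)&=-\gamma h(a_n,W)-\tfrac h2(\rho_{n+1},AW)+o(h),\\
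(a_{n+1}-a_n^*,W)&=-\gamma h(a_n^*,W)-\tfrac h2(\rho_{n+1},AW)+o(h),\\
(q_{n+1}-q_n,W)&=\omega h(a_n,W).
\end{align*}
As in the previous proof, $q_n$, $\rho_n$, $a_n$ and $a_n^*$ converge weakly along a subsequence, uniformly on $[0,t_*]$. The last two have the same limit $a$. Tested against eigenfunctions, the limits satisfy
\[
\partial_t\bar q=2a,\qquad\partial_ta=-2\gamma a-A\bar w,\qquad\bar w=w_0+\tfrac12A\bar q,\qquad\bar q(0)=a(0)=0 .
\]
Thus $\partial_t\bar w=Aa$ and $\bar w=w$. Summing the energy identities of the individual modes gives
\[
E(t):=\|w(t)\|_H^2+\|a(t)\|_H^2=\|w_0\|_H^2-4\gamma\int_0^t\|a\|_H^2\,ds .
\]

Let $nh\to t$. Since $\omega(2-\omega)=(2\gamma+o(1))h$, lower semicontinuity in \eqref{d4} yields $\limsup h^{-4}e_n\le E(t)$. Moreover,
\[
e_n-I_n^2=2\int G|V_n|\big(1-\cos((1-\omega)\alpha^*_{n-1})\big)dy\ge(1-o(1))h^4\int_J(a^*_{n-1})^2dm .
\]
Hence $\liminf h^{-4}(e_n-I_n^2)\ge\|a(t)\|_H^2$, and so $\limsup h^{-4}I_n^2\le\|w(t)\|_H^2$. By \eqref{split}, the claim holds uniformly on bounded time intervals.

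The constant mode is absent, and the energy of every other mode decreases to zero. Thus $E(t)\to0$ as $t\to\infty$. Since $I_n^2\le e_n$ and $e_n$ is nonincreasing, the convergence is uniform over all $n$.
\end{proof}

\section{Applications}
\subsection{Iteration counts}
For $0<\delta<1$, let $N_\delta$ be the first $n$ for which $I_n\le\delta I_0$.

\begin{corollary}\label{count}
Let $g,G$ be bumps and let $\beta\to\infty$.
\begin{enumerate}
\item For the Gerchberg--Saxton algorithm,
\[
N_\delta=(4t_\delta+o(1))\,\beta^2,
\]
where $t_\delta>0$ is the unique solution of $\|e^{-tA^2/4}w_0\|_H=\delta\|w_0\|_H$.
\item For $\omega=2-\gamma/(2\beta)$ with $0<\gamma\le\lambda_1$ we have, uniformly in $n$,
\[
\frac{I_n}{I_0}\le\Big(1+\frac{\gamma n}{2\beta}\Big)e^{-\gamma n/(2\beta)}+o(1).
\]
In particular $N_\delta=O(\beta)$.
\item There is a $c_\delta>0$ such that $N_\delta\ge c_\delta\beta$ for large $\beta$, even if $\omega\in[0,2]$ is chosen freely at every half step.
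\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 follows from Theorem \ref{mainGS}, since $\|w(t)\|_H$ decreases strictly to zero and $h^{-2}=4\beta^2$.

In Theorem \ref{mainOR} the $j$th mode is multiplied by
\[
e^{-\gamma t}\Big(\cos\nu_jt+\gamma\,\frac{\sin\nu_jt}{\nu_j}\Big),\qquad\nu_j=\sqrt{\lambda_j^2-\gamma^2},
\]
where the quotient is read as $t$ if $\nu_j=0$. For $j\ge1$ this factor has modulus at most $(1+\gamma t)e^{-\gamma t}$, which gives item 2.

For item 3, note that \eqref{step} holds for any schedule. If $nh\le c\le1$, then $\|u_n-u_0\|\le Cch$. Identity \eqref{moment} does not require admissibility. Its right side is at most
\[
2\|B_Wu_0\|\,\|u_n-u_0\|+\|B_W\|\,\|u_n-u_0\|^2
\]
in modulus. By \eqref{comm}, it follows that $|(\rho_n-w_0,W)|\le C_Wc+o(1)$. Choose $W\in\D$ with $\|W\|_H=1$ and $(w_0,W)>\delta\|w_0\|_H$, and then choose $c$ small. For small $h$ this gives $I_n\ge h^2(\rho_n,W)>\delta I_0$.
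\end{proof}

\begin{remark}
If $g$ and $G$ are unimodal, no spectral computation is needed to choose $\omega$. In that case $g^2,G^2\ge m_*$. Hardy's inequality applied to $f-f|_{m=1/2}$ on each half of $(0,1)$ gives $\lambda_1\ge1/4$. Hence item 2 applies with $\omega=2-1/(8\beta)$.
\end{remark}

\subsection{The correction computed by the algorithm}
As $t\to\infty$, the function $q(t)$ of Theorem \ref{mainGS} converges in $H$ to the mean zero solution of $Aq_\infty=-2w_0$. Integrating once and using \eqref{A} and \eqref{w0}, we find
\[
\partial_xq_\infty=\frac1{G^2}\,\partial_y\Big(\frac1{24}\partial_y(G^2T'')-\frac14G^2(\log g)''\Big).
\]
The constant of integration vanishes because $\int_{1/2}^m dm/(g^2G^2)$ is not in $H$. To leading order, the outcome of the long iteration is thus the explicit shift $T\mapsto T+h^2\partial_xq_\infty$ of the ray map.

\begin{remark}
Gaussians are not bumps, but they give an exact check of the constants. Let $g=G=\pi^{-1/4}e^{-x^2/2}$ and consider the phase $cx^2/(2h)$. A half step with $\omega=1$ sends $c$ to $c/(c^2+h^2)$. The guess is $c=1$ and the positive fixed point is $\sqrt{1-h^2}$. A full step has multiplier $(1-2h^2)^2$ there. In this example $A=-\partial_x^2+2x\partial_x$, and $w_0$ is an eigenfunction with eigenvalue $4$. The diffusion equation predicts the multiplier $e^{-4h^2}$, in agreement to leading order.
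\end{remark}

\section{Summary and discussion}
For bump profiles and large $\beta$, the Gerchberg--Saxton algorithm started from the stationary phase guess passes through three regimes.
\begin{enumerate}
\item For $n\ll\beta^2$ we have $I_n/I_0\to1$. A stopping rule that asks for a fixed relative gain over a fixed number of steps will stop the algorithm at its first test.
\item For $n$ of order $\beta^2$ the error follows a fourth order diffusion whose coefficients are determined by the two profiles.
\item For $n\gg\beta^2$ we have $I_n/I_0\to0$. In particular the minimal error is $o(\beta^{-2})$, so the early plateau is not the optimal value.
\end{enumerate}
Over-relaxation reaches the third regime once $n\gg\beta$, with the same two Fourier transforms per step.

The theorems describe the error at order $\beta^{-2}$ for fixed profiles. They give no rate for the remainders, so they make no quantitative prediction at the moderate values of $\beta$ used in \cite{GVDM}. They also do not say whether the iterates converge to an exact global minimizer. Hard edges, targets with interior zeros, and guesses with an error of order one lie outside the analysis. Finally, Steps 1 and 3 of Theorem \ref{rigid} use the ordering of the line, so a version for two-dimensional holograms would need a different argument.

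\appendix
\section{Stationary phase up to the edges}\label{app}
We prove Lemma \ref{SP}. Below, $\epsilon>0$ is arbitrary and may change from line to line. Put $\chi_h=\chi(g/h^3)$ and $f=(1-\chi_h)u_0$. By Lemma \ref{tame}, $f$ and $hf'$ are $O(h^3)$ pointwise. Hence
\[
\|(1+|y|)\F f\|=O(h^3),\qquad\|\F f\|_\infty=O(h^{5/2}),
\]
and it remains to treat $\chi_hu_0$. On the interval $L_h=\{g\ge h^4\}$, tame functions and their derivatives are $O(h^{-\epsilon})$, and $\partial_x^j(\chi_hg)=O(h^{-\epsilon}g)$.

Suppose first that $y\notin T(L_h)$. Between the support of $\chi_h$ and an endpoint of $L_h$, the function $\log g$ changes by at least $1$. The bounds on $g'/g$ and $1/T'$ then give
\[
|T(x)-y|\ge ch^{\epsilon}(1+|y|)\quad\text{on the support of }\chi_h .
\]
Repeated integration by parts gives $\F(\chi_hu_0)(y)=O(h^3(1+|y|)^{-2})$. For these $y$ the product of $G$ with any tame function is also $O(h^3)$. The same integration by parts applies to $(1-\zeta)\chi_hu_0$ when $y$ is in the support of $W$. This proves the second assertion of the lemma.

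Now let $y=T(x_0)$ with $x_0\in L_h$. For $x\in L_h$ we have $\varphi(x)-xy=-\psi(y)+z^2/2$, where
\[
z=(x-x_0)\Big(2\int_0^1(1-s)\,T'(x_0+s(x-x_0))\,ds\Big)^{1/2}.
\]
The derivatives of $z$ are $O(h^{-\epsilon})$, and $dz/dx=(T(x)-y)/z\ge ch^\epsilon$. Thus the amplitude $a(z)=\chi_hg\,dx/dz$ is real, is supported in $|z|\le\sqrt2$, and has all derivatives $O(h^{-\epsilon})$. The quadratic stationary phase formula \cite[Chapter 3]{Zworski} gives
\[
\frac1{\sqrt{2\pi h}}\int e^{iz^2/2h}a(z)\,dz=e^{i\pi/4}\Big(a(0)+\frac{ih}2a''(0)-\frac{h^2}8a^{(4)}(0)\Big)+O(h^{3-\epsilon}).
\]

Where $g(x_0)>2h^3$ the cutoff plays no role. There $a(0)=g/\sqrt{T'}=G$. The other two terms are $ihGb_1$ and $h^2Gb_2$, where $b_1$ and $b_2$ are fixed real polynomials in $(T')^{\pm1/2}$, the higher derivatives of $T$, and the ratios $g^{(j)}/g$. These functions are tame. Where $g(x_0)\le2h^3$, both the displayed expansion and $G(1+ihb_1+h^2b_2)$ are $O(h^{3-\epsilon})$. This completes the proof.

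\end{document}
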